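\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{scheme}{Scheme}[section]

\def\L{{\mathcal L}}
\def\E{{\mathcal E}}
\def\N{{\mathcal N}}
\def\R{{\mathbb R}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\bd{{\mathbf d}}
\def\be{{\mathbf e}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\blam{{\boldsymbol\lambda}}
\def\ADMM{{\tt FedADMM}}
\def\MA{{\tt MiFedADMM}}

\begin{document}

\title{A Short Convergence Proof for Inertial ADMM in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
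\maketitle

\begin{abstract}
Federated learning problems are often solved by the alternating direction method of multipliers (ADMM). Li, Wang, Yan, Yan and Han recently added multi-step inertia to an inexact federated ADMM with partial participation. For one inertial step they proved global convergence and an $\mathcal O(1/K)$ rate on smooth nonconvex problems. This paper gives a short, self-contained proof of those results. Up to the solver tolerance, a selected client halves its distance to the broadcast model, and its augmented Lagrangian exceeds its loss by between one third and two thirds of the weighted squared distance. These two facts give descent over a whole communication round, and both convergence and the rate follow from one sum of squares. No assumption is added, and the constant in the rate is no larger than the original one. The proof also covers any number of inertial steps whose coefficient bounds add up to at most $1/2$.
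\end{abstract}

\section{Introduction}
In federated learning (FL), a server and $N$ clients train one model without pooling their data. Client $i\in[N]:=\{1,\dots,N\}$ holds a loss $f_i:\R^n\to\R$ that is bounded below, and the task is
\begin{equation}\label{P}
\min_{\bx}\ f(\bx):=\sum_{i=1}^N p_if_i(\bx),
\end{equation}
with positive weights $p_i$ that sum to one. The alternating direction method of multipliers (ADMM) gives each client a copy of the model and works on
\begin{equation}\label{PC}
\min_{\bx,\by_1,\dots,\by_N}\ \sum_{i=1}^N p_if_i(\by_i)\qquad\text{s.t.}\quad \by_i=\bx,\quad i\in[N].
\end{equation}

For nonconvex losses, Hong, Luo and Razaviyayn \cite{HLR} proved convergence by bounding dual steps by primal steps and estimating the change of the augmented Lagrangian in each block. Zhou and Li \cite{ZL} carried this method over to \ADMM, in which the selected clients take several inexact steps per communication round (CR). Li, Wang, Yan, Yan and Han \cite{LWYYH} then introduced \MA, whose server also performs a multi-step extrapolation of the kind studied in \cite{LFP}. Their main results \cite[Theorems 4.1--4.3]{LWYYH} are global convergence and an $\mathcal O(1/K)$ rate for one inertial step. They leave the multi-step case open.

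The proof in \cite{LWYYH}, the only one known to us, follows \cite{ZL}. At every local iteration it splits the change of the Lagrangian into three parts, and it adds two correction terms to obtain a monotone Lyapunov function. What this controls is the distance between successive iterates. Two separate arguments, one for the limits and one for the rate, then pass from these distances to stationarity, keeping track of both the iteration index and the round index.

We measure instead the distance $r$ from a client to the broadcast model. Suppose for the moment that the local problems are solved exactly, and let $\beta_i$ be the penalty parameter. Under the condition on $\beta_i$ used in \cite{LWYYH}, the client's Lagrangian exceeds its loss at the broadcast model by a gap $G$ with
\[
\tfrac13\beta_ir^2\le G\le\tfrac23\beta_ir^2 .
\]
Each local step at least halves $r$. After any positive number of steps the gap is therefore at most $\frac23\beta_i(r/2)^2$, so it has dropped by at least $\frac16\beta_ir^2$. This is the whole descent argument for the clients. It treats a CR as a single step, and it controls the consensus error directly.

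The ingredients around this observation are known. Working with the gap between a surrogate and the loss comes from majorization-minimization; see Mairal \cite{M}. The identity between multipliers and gradients is the starting point of \cite{HLR}. Our merit function, the minimum of the Lagrangian over the server variable, is an inexact form of the Douglas--Rachford envelope, which was used for nonconvex ADMM by Themelis and Patrinos \cite{TP} and underlies the analysis of {\tt FedDR} \cite{FedDR}. Closest in technique is the analysis of block-coordinate gradient methods by Latafat, Themelis and Patrinos \cite{LTP}. It contains the two-sided bound on the gap in the exact case, and the device of looking ahead to the next selection of a block. There a selected block moves exactly onto the common point. The observation here is that an ADMM client gets close enough to that point for the two-sided bound alone to give descent.

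The paper contributes the following.
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
\item \textbf{A shorter proof}. Theorems 4.1--4.3 and Corollary 4.1 of \cite{LWYYH} are derived from one summability estimate. There is no splitting of the local step into primal and dual parts and no corrected Lyapunov function. No result of the cited papers is assumed.
\item \textbf{The full parameter range}. The rate constant is at most that of \cite{LWYYH}. Unlike the latter, it stays bounded as the inertial coefficients approach $1/2$.
\item \textbf{Several inertial steps}. Inertia enters through a single inequality, so the same proof covers the multi-step method under condition \eqref{par} below.
\end{enumerate}

Section \ref{sec2} fixes the setting and Section \ref{sec3} recalls the algorithm. Section \ref{sec4} states the results, and Section \ref{sec5} concludes. The appendices contain all the proofs.

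\section{Preliminaries}\label{sec2}
The setting is that of \cite{LWYYH}.

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $\sum_i$ runs over $[N]$, and $\sum_t$ runs over all $t\ge1$. We write $Y=(\by_1,\dots,\by_N)$, $\Lambda=(\blam_1,\dots,\blam_N)$ and
\[
h_i:=p_if_i,\qquad F(Y):=\sum\nolimits_i h_i(\by_i),\qquad f_*:=\inf f>-\infty .
\]

\subsection{Stationary point}
\begin{definition}\label{def}
A point $\bx$ is stationary for \eqref{P} if $\nabla f(\bx)=0$. A triple $(\bx,Y,\Lambda)$ is stationary for \eqref{PC} if $\sum_i\blam_i=0$ and, for every $i\in[N]$, $\by_i=\bx$ and $\nabla h_i(\by_i)+\blam_i=0$.
\end{definition}

\subsection{Assumptions}
\begin{assumption}\label{smooth}
For each $i\in[N]$, $f_i$ is differentiable and $\nabla f_i$ is $L_i$-Lipschitz, where $L_i>0$.
\end{assumption}
\begin{assumption}\label{coercive}
$f(\bx)\to+\infty$ as $\|\bx\|\to\infty$.
\end{assumption}

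\section{Multi-step inertial ADMM for FL}\label{sec3}
This section restates \MA\ \cite[Algorithms 1 and 2]{LWYYH} round by round.

\subsection{Algorithmic design}
Given penalties $\beta_i>0$, put $\beta:=\sum_i\beta_i$ and
\[
\L(\bx,Y,\Lambda):=\sum\nolimits_i\L_i(\bx,\by_i,\blam_i),\qquad
\L_i(\bx,\by,\blam):=h_i(\by)+\langle\by-\bx,\blam\rangle+\tfrac{\beta_i}{2}\|\by-\bx\|^2 .
\]
Fix integers $k_0,s\ge1$, a point $\hat\bx^0$, tolerances $\varepsilon_i^0>0$, factors $\theta_i\in[1/2,1)$ and inertial coefficients $a_{j,t}$. Set $\by_i^0=\hat\bx^0$, $\blam_i^0=-\nabla h_i(\hat\bx^0)$, and $\hat\bx^t=\hat\bx^0$ for $t<0$. Throughout, $\bz_i^k:=\beta_i\by_i^k+\blam_i^k$.

Round $t\ge1$ starts from the iterate with index $m_t:=(t-1)k_0$, so iterate $k\ge1$ is produced in round $\tau_k:=\lceil k/k_0\rceil$. The round has two parts.

\medskip\noindent\textbf{Global updates.} The server computes
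\begin{equation}\label{server}
\hat\bx^t=\frac1\beta\sum\nolimits_i\bz_i^{m_t},\qquad
\bx^t=\hat\bx^t+\sum_{j=0}^{s-1}a_{j,t}\,(\hat\bx^{t-j}-\hat\bx^{t-j-1}),
\end{equation}
and sends $\bx^t$ to a set $\N^t\subseteq[N]$ of clients.

\medskip\noindent\textbf{Local updates.} For $k=m_t,\dots,m_{t+1}-1$, each $i\in\N^t$ sets $\varepsilon_i^{k+1}=\theta_i\varepsilon_i^k$ and computes $\by_i^{k+1}$ and $\blam_i^{k+1}$ with
\begin{gather}
\|\nabla h_i(\by_i^{k+1})+\blam_i^k+\beta_i(\by_i^{k+1}-\bx^t)\|^2\le\varepsilon_i^{k+1},\label{test}\\
\blam_i^{k+1}=\blam_i^k+\beta_i(\by_i^{k+1}-\bx^t).\label{dual}
\end{gather}
The other clients keep $(\varepsilon_i,\by_i,\blam_i)$ unchanged.

\subsection{Inexact subproblem solving}
In \cite{LWYYH}, the point $\by_i^{k+1}$ is found by iterating
\[
\bv\mapsto\frac{p_iL_i\bv+\beta_i\bx^t-\nabla h_i(\bv)-\blam_i^k}{p_iL_i+\beta_i}
\]
until \eqref{test} holds. If $\beta_i\ge3p_iL_i$, this map is a contraction with factor $2p_iL_i/(p_iL_i+\beta_i)\le1/2$. The left side of \eqref{test} vanishes at its fixed point, so finitely many iterations suffice.

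The choice of solver plays no further role. By the initialization, \eqref{test} and \eqref{dual},
\begin{equation}\label{res}
\be_i^k:=\nabla h_i(\by_i^k)+\blam_i^k\quad\text{satisfies}\quad\|\be_i^k\|^2\le\varepsilon_i^k\qquad(i\in[N],\ k\ge0).
\end{equation}

\section{Convergence analysis}\label{sec4}
Throughout this section and the appendices, Assumption \ref{smooth} holds, the parameters satisfy
\begin{equation}\label{par}
\beta_i\ge3p_iL_i\quad(i\in[N]),\qquad \bar a:=\sum_{j=0}^{s-1}\sup_{t\ge1}|a_{j,t}|\le\frac12,
\end{equation}
and the clients are selected as follows.
\begin{scheme}\label{scheme}
For some integer $s_0\ge1$, $\N^t\cup\dots\cup\N^{t+s_0-1}=[N]$ for all $t\ge1$.
\end{scheme}
The hypotheses of \cite{LWYYH} are the special case $s=1$, $a_{0,t}\in(0,1/2)$.

For the clients we use the gap, the scaled tolerance and the padded consensus error,
\[
G_i^k(\bx):=\L_i(\bx,\by_i^k,\blam_i^k)-h_i(\bx),\qquad
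\delta_{i,t}:=\frac{\sqrt{\varepsilon_i^{m_t}}}{\beta_i},\qquad
w_{i,t}:=\|\by_i^{m_t}-\bx^t\|+12\delta_{i,t}.
\]
For the server we use
\[
\bd^t:=\hat\bx^t-\hat\bx^{t-1},\qquad \bu^t:=\bx^t-\hat\bx^t,\qquad V_t:=\min_{\bx}\L(\bx,Y^{m_t},\Lambda^{m_t}).
\]
The bounds involve the following constants, where $1/0=+\infty$:
\[
\E:=\sum\nolimits_i\frac{\varepsilon_i^0}{(1-\theta_i)\beta_i},\qquad
\Delta:=f(\hat\bx^0)-f_*+212\,\E,\qquad
\gamma:=\min\Big\{25,\ \frac1{1-2\bar a}\Big\}.
\]

\subsection{Global convergence}
The first lemma is the argument from the introduction, with the tolerances included.
\begin{lemma}\label{lem1}
Let $t\ge1$ and $i\in\N^t$. Then:
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
\item $\|\by_i^k-\bx^t\|\le w_{i,t}/2$ for $m_t<k\le m_{t+1}$.
\item $G_i^{m_t}(\bx^t)-G_i^{m_{t+1}}(\bx^t)\ge\beta_i\big(\frac1{12}w_{i,t}^2-211\,\delta_{i,t}^2\big)$.
\item $\|\bz_i^{m_{t+1}}-\bz_i^{m_t}\|\le2\beta_iw_{i,t}$.
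\end{enumerate}
\end{lemma}
\begin{proof}Appendix \ref{p-lem1}.\end{proof}

Summing b) over the rounds controls the selected clients and the server.
\begin{lemma}\label{lem2}
The sequence $\{V_t\}$ converges, and
\[
\sum\nolimits_t\sum\nolimits_{i\in\N^t}\beta_iw_{i,t}^2\le12\Delta,\qquad \beta\sum\nolimits_t\|\bd^t\|^2\le2\gamma\Delta .
\]
\end{lemma}
\begin{proof}Appendix \ref{p-lem2}.\end{proof}

Scheme \ref{scheme} is needed only to extend the first bound to the idle clients.
\begin{lemma}\label{lem3}
$\sum_t\sum_i\beta_iw_{i,t}^2\le(24s_0+9\gamma s_0^2)\Delta$.
\end{lemma}
\begin{proof}Appendix \ref{p-lem3}.\end{proof}

The convergence results follow from these sums. They are numbered as in \cite{LWYYH}.
\begin{theorem}\label{thm1}
Let Assumption \ref{coercive} hold as well. Then:
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
\item The iterates $(\bx^{\tau_k},Y^k,\Lambda^k)$ stay in a bounded set.
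\item $\L(\bx^{\tau_k},Y^k,\Lambda^k)$, $F(Y^k)$ and $f(\bx^{\tau_k})$ have a common finite limit.
\item $\nabla f(\bx^{\tau_k})\to0$ and $\sum_i\nabla h_i(\by_i^k)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}Appendix \ref{p-thm1}.\end{proof}
The sum in c) is the quantity written $\nabla F(Y^k)$ in \cite[Appendix B.4]{LWYYH}.

\begin{theorem}\label{thm2}
Let Assumption \ref{coercive} hold as well, and let $(\bx^\infty,Y^\infty,\Lambda^\infty)$ be an accumulation point of $\{(\bx^{\tau_k},Y^k,\Lambda^k)\}$. Then:
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
\item This triple is stationary for \eqref{PC}, and $\bx^\infty$ is stationary for \eqref{P}.
\item If $\bx^\infty$ is isolated among the accumulation points of $\{\bx^t\}$, in particular if it is an isolated stationary point, then $(\bx^{\tau_k},Y^k,\Lambda^k)\to(\bx^\infty,Y^\infty,\Lambda^\infty)$.
\end{enumerate}
\end{theorem}
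\begin{proof}Appendix \ref{p-thm2}.\end{proof}

\begin{corollary}\label{cor}
If $f$ is also coercive and convex, then the limit in Theorem \ref{thm1} b) is $f_*$, and every accumulation point is optimal for \eqref{PC} and \eqref{P}. If $f$ is strongly convex, the iterates converge to the unique stationary triple.
\end{corollary}
\begin{proof}Appendix \ref{p-cor}.\end{proof}

\subsection{Sublinear rate of convergence}
The rate does not require coercivity.
\begin{theorem}\label{thm3}
Let $c:=24\gamma s_0(s_0+1)\beta\Delta$. Then $\sum_t\|\nabla f(\bx^t)\|^2\le2c$, and for every $k\ge1$,
\[
\min_{j=1,\dots,k}\|\nabla f(\bx^{\tau_{j+1}})\|^2\le\frac{2ck_0}{k}.
\]
\end{theorem}
\begin{proof}Appendix \ref{p-thm3}.\end{proof}

\begin{remark}
For $s=1$, $\bar a<1/2$ and $k>2s_0k_0$, the proof in \cite[Appendix B.7]{LWYYH} gives the same inequality with a constant that is at least
\[
\frac{1960}{9}\cdot\frac{1+2\bar a^2}{1-2\bar a}\;s_0(s_0+1)\,\big(N\max_i\beta_i\big)\big(f(\hat\bx^0)-f_*+29\,\E\big).
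\]
This is at least $c$, because $\gamma\le1/(1-2\bar a)$, $\beta\le N\max_i\beta_i$ and $24\cdot212\le29\cdot1960/9$.
\end{remark}

\section{Conclusion}\label{sec5}
The convergence of \MA\ comes from a contraction on each selected client and a two-sided bound on the gap between its Lagrangian and its loss. This recovers the convergence theorems of \cite{LWYYH} and extends them to several inertial steps when $\bar a\le1/2$. The experiments in \cite{LWYYH} use smaller penalties than \eqref{par} allows and, for $s=2,3$, more total inertia. That regime is not covered here.

\appendix
\section{Some basics}
\emph{The gap.} By \eqref{par}, $\nabla h_i$ is $(\beta_i/3)$-Lipschitz. Write $\by=\by_i^k$ and $r=\|\bx-\by\|$. Substituting \eqref{res} into $\L_i$ gives
\[
G_i^k(\bx)=\tfrac{\beta_i}{2}\|\bx-\by\|^2-\big[h_i(\bx)-h_i(\by)-\langle\nabla h_i(\by),\bx-\by\rangle\big]-\langle\be_i^k,\bx-\by\rangle .
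\]
The gradient of the bracket has norm at most $\beta_ir/3$. Integrating along the segment from $\by$ to $\bx$, the bracket has absolute value at most $\beta_ir^2/6$. For $k\ge m_t$ we have $\|\be_i^k\|\le\beta_i\delta_{i,t}$, since the tolerances never increase. Hence, for all $\bx$ and $k\ge m_t$,
\begin{equation}\label{gap}
\tfrac13r^2-\delta_{i,t}r\le\frac{G_i^k(\bx)}{\beta_i}\le\tfrac23r^2+\delta_{i,t}r,\qquad
\frac{\|\nabla G_i^k(\bx)\|}{\beta_i}\le\tfrac43r+\delta_{i,t}.
\end{equation}

\emph{The server's quadratic.} We have $\nabla_{\bx}\L_i(\bx,\by_i^k,\blam_i^k)=\beta_i\bx-\bz_i^k$. So $\L(\cdot,Y^{m_t},\Lambda^{m_t})$ has gradient $\beta(\bx-\hat\bx^t)$ by \eqref{server}, that is,
\begin{equation}\label{quad}
f(\bx)+\sum\nolimits_iG_i^{m_t}(\bx)=V_t+\tfrac\beta2\|\bx-\hat\bx^t\|^2\qquad\text{for all }\bx .
\end{equation}

\emph{Inertia.} We have $\bu^t=\sum_{j=0}^{s-1}a_{j,t}\bd^{t-j}$, and $\bd^t=0$ for $t\le0$. The triangle inequality in $\ell^2$ gives
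\begin{equation}\label{inertia}
\sum_{t=1}^T\|\bu^t\|^2\le\bar a^2\sum_{t=1}^T\|\bd^t\|^2\qquad(T\ge1).
\end{equation}

\section{Proofs of the results in Section \ref{sec4}}

\subsection{Proof of Lemma \ref{lem1}}\label{p-lem1}
\begin{proof}
Write $w=w_{i,t}$, $\delta=\delta_{i,t}$ and $r_k=\|\by_i^k-\bx^t\|$, so that $r_{m_t}=w-12\delta$.

a) For $m_t\le k<m_{t+1}$, \eqref{dual} and \eqref{res} give
\[
r_{k+1}=\|\blam_i^{k+1}-\blam_i^k\|/\beta_i\le\tfrac13\|\by_i^{k+1}-\by_i^k\|+2\delta\le\tfrac13(r_{k+1}+r_k)+2\delta .
\]
Thus $r_{k+1}\le r_k/2+3\delta$. Iterating, $r_k\le r_{m_t}/2+6\delta=w/2$ for $m_t<k\le m_{t+1}$.

b) Use the lower bound in \eqref{gap} at $k=m_t$, and the upper bound together with a) at $k=m_{t+1}$. The decrease of the gap, divided by $\beta_i$, is at least
\[
\tfrac13(w-12\delta)^2-\delta(w-12\delta)-\tfrac16w^2-\tfrac12\delta w
=\tfrac16w^2-\tfrac{19}2\delta w+60\delta^2 .
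\]
The claim follows from $\frac{19}2\delta w\le\frac1{12}w^2+271\delta^2$.

c) Since $\bz_i^{m_{t+1}}-\bz_i^{m_t}=\nabla G_i^{m_t}(\bx^t)-\nabla G_i^{m_{t+1}}(\bx^t)$, \eqref{gap} and a) bound its norm by
$\beta_i\big(\frac43(w-12\delta)+\frac23w+2\delta\big)\le2\beta_iw$.
\end{proof}

\subsection{Proof of Lemma \ref{lem2}}\label{p-lem2}
\begin{proof}
Put $W_t:=\sum_{i\in\N^t}\beta_iw_{i,t}^2$ and $\eta_t:=\sum_{i\in\N^t}\beta_i\delta_{i,t}^2$. Each selection of client $i$ multiplies its tolerance by $\theta_i^{k_0}\le\theta_i$, so $\sum_t\eta_t\le\E$. By \eqref{gap}, $G_i^{m_t}\ge-\beta_i\delta_{i,t}^2\ge-\varepsilon_i^0/\beta_i$ everywhere, and $G_i^0(\hat\bx^0)=0$. Hence \eqref{quad} gives
\begin{equation}\label{ends}
V_t\ge f_*-\E\quad(t\ge1),\qquad V_1+\tfrac\beta2\|\bd^1\|^2=f(\hat\bx^0).
\end{equation}

Evaluate \eqref{quad} for rounds $t$ and $t+1$ at the same point $\bx^t$, and subtract. Since $\bx^t-\hat\bx^{t+1}=\bu^t-\bd^{t+1}$ and the gaps of idle clients do not change, Lemma \ref{lem1} b) yields
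\begin{equation}\label{descent}
V_{t+1}+\tfrac\beta2\|\bd^{t+1}\|^2+\tfrac1{12}W_t\le V_t+\beta\langle\bu^t,\bd^{t+1}\rangle+211\eta_t .
\end{equation}
By Cauchy--Schwarz and \eqref{inertia}, $\sum_{t=1}^T|\langle\bu^t,\bd^{t+1}\rangle|\le\bar a\sum_{t=1}^{T+1}\|\bd^t\|^2$. Summing \eqref{descent} and using \eqref{ends}, we get
\[
\frac{1-2\bar a}{2}\,\beta\sum_{t=1}^{T+1}\|\bd^t\|^2+\frac1{12}\sum_{t=1}^TW_t\le\Delta .
\]
So $\sum_tW_t\le12\Delta$ and $\beta\sum_t\|\bd^t\|^2\le2\Delta/(1-2\bar a)$.

Also, $\beta\|\bd^{t+1}\|\le2\sum_{i\in\N^t}\beta_iw_{i,t}\le2\sqrt{\beta W_t}$ by \eqref{server} and Lemma \ref{lem1} c), and $\beta\|\bd^1\|^2\le2\Delta$ by \eqref{ends}. Hence $\beta\sum_t\|\bd^t\|^2\le2\Delta+48\Delta$, which completes the bound $2\gamma\Delta$.

The last two terms of \eqref{descent} are now absolutely summable. Thus $\{V_t\}$ is bounded below and its increases have a finite sum, so it converges.
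\end{proof}

\subsection{Proof of Lemma \ref{lem3}}\label{p-lem3}
\begin{proof}
Given $i$ and $t$, let $t'\ge t$ be the first round with $i\in\N^{t'}$. Then $t'<t+s_0$, and client $i$ starts rounds $t$ and $t'$ in the same state. Therefore
\[
w_{i,t}\le w_{i,t'}+\|\bx^{t'}-\bx^t\|\le w_{i,t'}+\sum_{j=t}^{t+s_0-1}\big(\|\bd^j\|+\|\bu^j\|\big).
\]
Square, apply Cauchy--Schwarz, multiply by $\beta_i$, and sum over $i$ and $t$. For fixed $i$, each $t'$ and each $j$ arises from at most $s_0$ values of $t$, so
\[
\sum\nolimits_t\sum\nolimits_i\beta_iw_{i,t}^2\le2s_0\sum\nolimits_tW_t+2s_0^2\beta\sum\nolimits_t\big(\|\bd^t\|+\|\bu^t\|\big)^2 .
\]
By \eqref{inertia}, the last sum is at most $(1+\bar a)^2\sum_t\|\bd^t\|^2\le\frac94\sum_t\|\bd^t\|^2$. Now apply Lemma \ref{lem2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{p-thm1}
\begin{proof}
By Lemmas \ref{lem2} and \ref{lem3} and by \eqref{inertia}, all of $\bd^t$, $\bu^t$, $w_{i,t}$ and $\delta_{i,t}$ tend to zero. If $\tau_k=t$, then $\|\by_i^k-\bx^t\|\le w_{i,t}$, either by Lemma \ref{lem1} a) or because client $i$ is idle. With \eqref{res}, this gives
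\begin{equation}\label{track}
\by_i^k-\bx^{\tau_k}\to0,\qquad\blam_i^k+\nabla h_i(\bx^{\tau_k})\to0 .
\end{equation}
By \eqref{gap}, $G_i^{m_t}(\bx^t)$, $\nabla G_i^{m_t}(\bx^t)$ and $G_i^k(\bx^{\tau_k})$ tend to zero. Identity \eqref{quad} and its gradient at $\bx^t$, together with the definition of $G_i^k$, then show that
\[
f(\bx^t)-V_t\to0,\qquad\nabla f(\bx^t)\to0,\qquad\L(\bx^{\tau_k},Y^k,\Lambda^k)-f(\bx^{\tau_k})\to0 .
\]
So $f(\bx^t)$ converges by Lemma \ref{lem2}. Coercivity makes $\{\bx^t\}$ bounded, and \eqref{track} gives a). The remaining claims in b) and c) follow from \eqref{track}, since $h_i$ and $\nabla h_i$ are uniformly continuous on bounded sets.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{p-thm2}
\begin{proof}
a) By \eqref{track}, $\by_i^\infty=\bx^\infty$ and $\blam_i^\infty=-\nabla h_i(\bx^\infty)$. By Theorem \ref{thm1} c), $\sum_i\blam_i^\infty=-\nabla f(\bx^\infty)=0$.

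b) We use Ostrowski's classical argument \cite{O}. The steps $\bx^{t+1}-\bx^t=\bd^{t+1}+\bu^{t+1}-\bu^t$ tend to zero. Suppose $\bx^t\not\to\bx^\infty$. For every small $\rho>0$, the sequence then leaves the ball of radius $\rho$ around $\bx^\infty$ infinitely often, so it has an accumulation point on the boundary of that ball. This contradicts isolation. Hence $\bx^t\to\bx^\infty$, and \eqref{track} gives the convergence of $Y^k$ and $\Lambda^k$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{p-cor}
\begin{proof}
Accumulation points exist and are stationary, by Theorems \ref{thm1} and \ref{thm2}. For convex $f$, this means that $f(\bx^\infty)=f_*$ and $\by_i^\infty=\bx^\infty$, and the limit of $f(\bx^t)$ is $f_*$ by continuity. A strongly convex $f$ is coercive and has exactly one stationary point, so Theorem \ref{thm2} b) applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}\label{p-thm3}
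\begin{proof}
Differentiating \eqref{quad} at $\bx^t$ gives $\nabla f(\bx^t)=\beta\bu^t-\sum_i\nabla G_i^{m_t}(\bx^t)$. By \eqref{gap} and Cauchy--Schwarz,
\[
\|\nabla f(\bx^t)\|^2\le\Big(\beta\|\bu^t\|+\tfrac43\sum\nolimits_i\beta_iw_{i,t}\Big)^2
\le\tfrac{25}9\beta\Big(\beta\|\bu^t\|^2+\sum\nolimits_i\beta_iw_{i,t}^2\Big).
\]
Sum over $t$, and use \eqref{inertia} and Lemmas \ref{lem2} and \ref{lem3}. Since $\gamma,s_0\ge1$,
\[
\sum\nolimits_t\|\nabla f(\bx^t)\|^2\le\tfrac{25}9\big(\tfrac\gamma2+24s_0+9\gamma s_0^2\big)\beta\Delta
\le\tfrac{25}9\cdot17\gamma s_0(s_0+1)\beta\Delta\le2c .
\]
Each round occurs at most $k_0$ times among $\tau_2,\dots,\tau_{k+1}$. So $\sum_{j=1}^k\|\nabla f(\bx^{\tau_{j+1}})\|^2\le2ck_0$, and the smallest term is at most $2ck_0/k$.
\end{proof}

\end{document}
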